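# What Secret Mode-wise Gaussian Projections Reveal About Flat Tensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed tensor regression multiplies every covariate tensor by a random matrix along each mode. We determine what the compressed sample reveals when these matrices are Gaussian and are not disclosed. The covariates are assumed to be linearly independent, of fixed order and *flat*, meaning that their unfoldings satisfy a spectral norm bound with a polynomial margin.

For any two such data sets, and compressed dimensions above a constant, the Hellinger distance between the outputs is equivalent to a truncated Euclidean distance between finitely many trace invariants of the data, up to a polynomially small remainder. When all compressed dimensions grow, we obtain the exact asymptotic power of the optimal test. These results hold even when both outputs are asymptotically singular with respect to their Gaussian approximations.

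For uniformly random data with a prescribed Gram matrix and equal mode sizes, we locate the transition from indistinguishability to perfect distinguishability up to an arbitrarily small polynomial factor. The main tool is a comparison theorem, with dimension-free constants, for two flat vectors in a Wiener chaos.

**Keywords:** data privacy, Hellinger distance, random projection, tensor regression, Wiener chaos

## 1 Introduction

Random projection reduces the cost of high-dimensional inference. When the projection is kept secret, it also hides the data (Liu et al. 2006, Blocki et al. 2012). Casarin, Craiu & Wang (2026) bring the technique to Bayesian tensor regression. They argue that a mode-wise projection retains tensor structure that a dense, or tensor-wise, projection destroys, and they propose data privacy as an application.

Both points depend on what can be learned about the original tensors from the compressed ones. For a tensor-wise Gaussian projection the answer is elementary: the output is Gaussian, and its law depends only on the Gram matrix of the covariates. For a mode-wise projection the output is a high-dimensional polynomial in Gaussian variables, with no tractable density.

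Most results on such polynomials compare them with a Gaussian law.

- For Wishart matrices, the total variation threshold is due to Jiang & Li (2015) and Bubeck et al. (2016), and its exact profile to Rácz & Richey (2019).
- For tensors, Mikulincer (2020) proved a central limit theorem. Kunisky et al. (2024) used trace invariants to analyse low-degree tests; see also De & Kunisky (2026).
- In fixed dimension, cumulants give optimal rates of normal approximation on a Wiener chaos (Nourdin & Peccati 2015, Chen et al. 2026).
- Hsieh et al. (2026) derive total variation statements from low-degree bounds, for noisy alternatives to product measures.

Gaussian approximation cannot answer our question. As Section 4 shows, it can fail long before the compressed data become informative.

The closest comparisons between non-Gaussian laws concern matrix spectra. Chételat & Wells (2019) found a sequence of non-Gaussian approximations to the Wishart law, using its explicit form. Li et al. (2014) studied which spectral functions a bilinear sketch can estimate. Yang (2026) proved near-optimal sketching lower bounds by constructing a path of spectra along which the low moments are constant. Fanizza et al. (2026) constructed moment-matched ensembles for quantum spectrum estimation. Those arguments use particular ensembles or the spectral decomposition. We compare two arbitrary flat data sets of any fixed order.

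Our contributions are: i) upper and lower bounds on the Hellinger distance between two compressed data sets; ii) the exact asymptotic power of the best test between them; iii) the threshold for random data, which also shows that flatness cannot be dropped; iv) a general comparison theorem for flat vectors in a Wiener chaos.

Section 2 introduces the model and states the main results. Section 3 presents the comparison theorem. Section 4 gives illustrations, and Section 5 concludes. Proofs are in the Appendices.

## 2 A Compressed Tensor Experiment

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a tensor and $\|\cdot\|_{\rm op}$ for the operator norm. An *unfolding* of a tensor is the matrix obtained by dividing its indices into two nonempty groups.

Fix $N\ge2$. A data set is a list $\mathbb X=(\mathcal X_1,\dots,\mathcal X_n)$ of linearly independent tensors in $\mathbb R^{p_1\times\dots\times p_N}$. Let $H_m\in\mathbb R^{q_m\times p_m}$ be independent matrices with independent standard normal entries. Denote by $P_{\mathbb X}$ the joint law of
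$$
\mathcal X_j\times_1H_1\times_2\cdots\times_NH_N,\qquad j=1,\dots,n,
$$
and put $Q=\prod_mq_m$ and $D=nQ$. Thus $D$ is the number of released values.

Modes that are projected jointly can be merged, and preserved modes can be absorbed into the index $j$. The setting therefore covers the generalized projection of Casarin et al. (2026) when it has at least two Gaussian factors, with our assumptions imposed on the reshaped data.

We use the Hellinger distance, $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, and the total variation distance. They satisfy $d_H^2/2\le d_{TV}\le d_H$. The largest power of a level-$\alpha$ test of $P$ against $P'$ is $\mathrm{pow}_\alpha(P,P')$, and $\Phi$ is the standard normal distribution function.

### 2.2 Flatness and trace invariants

Let $\Gamma=(\langle\mathcal X_i,\mathcal X_j\rangle)$ be the Gram matrix. Applying $\Gamma^{-1/2}$ to the sample index gives the orthonormalized data $\mathbb U=\Gamma^{-1/2}\mathbb X$. For $S\subset[N]$, let $\mathbb U_{(S)}$ be the unfolding whose rows are indexed by the modes in $S$. Its columns are indexed by the other modes and the sample index.

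**Definition 1.** The flatness parameter of $\mathbb X$ is
$$
\theta(\mathbb X)=\max_{\emptyset\ne S\subsetneq[N]}\ \|\mathbb U_{(S)}\|_{\rm op}^2\prod_{m\notin S}q_m .
$$

For $n=1$, $\|\mathbb U_{(S)}\|_{\rm op}^{-2}$ is the stable rank of the unfolding. Taking $S=\{m\}$ gives $\theta(\mathbb X)\ge D/(p_mq_m)$, the number of released values per entry of $H_m$.

**Definition 2.** Let $\Pi_k$ be the set of tuples $\pi=(\pi_1,\dots,\pi_N)$ of perfect matchings of $[2k]$ whose union is a connected multigraph. The trace invariant $T_\pi(\mathbb X)\in(\mathbb R^n)^{\otimes2k}$ is defined as follows. Its $(j_1,\dots,j_{2k})$ entry is the contraction of $\mathcal X_{j_1},\dots,\mathcal X_{j_{2k}}$ in which the mode-$m$ indices are paired according to $\pi_m$.

For $k=1$ this is the Gram matrix. Given a second data set $\mathbb X'$ of the same dimensions, define
$$
\mu_K^2=\sum_{k=1}^K\frac{Q^k}{(2k)!}\sum_{\pi\in\Pi_k}\big|T_\pi(\Gamma^{-1/2}\mathbb X')-T_\pi(\Gamma^{-1/2}\mathbb X)\big|^2, \tag{1}
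$$
where $\Gamma$ is the Gram matrix of $\mathbb X$ in both terms.

### 2.3 Model properties

**Theorem 1** (Information in a mode-wise projection). *Fix $N\ge2$, $K\ge1$ and $a>0$. Suppose that $\max\{\theta(\mathbb X),\theta(\mathbb X')\}\le\theta\le D^{-a}$. Then*
$$
d_H(P_{\mathbb X},P_{\mathbb X'})\le C\big(\mu_K+\sqrt{D\theta^K}\big).
$$
*If also $\min_mq_m\ge K$, then*
$$
d_H(P_{\mathbb X},P_{\mathbb X'})\ge c\min\{1,\mu_K\}.
$$
*The positive constants $c,C$ depend only on $N,K,a$.*

The remainder is at most $D^{(1-aK)/2}$, so a fixed $K$ makes it smaller than any prescribed power of $1/D$. In the limit, the constants can be identified.

**Theorem 2** (Exact power). *Fix $N\ge2$, $a>0$ and an integer $K>1/a$. Consider any sequence of pairs of data sets with $\theta(\mathbb X),\theta(\mathbb X')\le D^{-a}$ and $\min_mq_m\to\infty$. Then, for every $\alpha\in(0,1)$,*
$$
\mathrm{pow}_\alpha(P_{\mathbb X},P_{\mathbb X'})=\Phi\big(\Phi^{-1}(\alpha)+\mu_K\big)+o(1),
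$$
$$
d_{TV}(P_{\mathbb X},P_{\mathbb X'})=2\Phi(\mu_K/2)-1+o(1).
$$

For telling two flat data sets apart, the compressed sample is therefore asymptotically equivalent to a noisy release of finitely many invariants. Each entry of an invariant of degree $2k$ is observed with independent Gaussian noise of variance $(2k)!/Q^k$. The term $k=1$ is the one that a tensor-wise projection also reveals. The terms $k\ge2$ are the additional structure that a mode-wise projection retains.

**Remark 1.** In a compressed Bayesian tensor regression, the posterior, the model weights and the predictions are functions of the responses and the compressed training and validation covariates. For fixed responses, the upper bound of Theorem 1 applies to their laws under any common prior. Averaging over $L$ independent projections multiplies the bound by at most $\sqrt L$.

**Remark 2.** The power function in Theorem 2 is that of Gaussian differential privacy with parameter $\mu_K$ (Dong et al. 2022). The statement concerns flat pairs. It is not a worst-case guarantee over all data sets.

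## 3 Comparison of Gaussian Polynomials

### 3.1 Notation and background

Let $g$ be a standard Gaussian vector of any finite dimension. For a tensor $h$ of order $s$, let
$$I_s(h)=\sum h_{i_1\dots i_s}:\!g_{i_1}\cdots g_{i_s}\!:$$
be its Wick polynomial. A vector in the $N$th chaos has the form $F=I_N(f)\in\mathbb R^D$. The kernel $f$ has one *output index* and $N$ symmetric *Gaussian legs*.

Let $f_{(s)}$ be the unfolding with $s$ Gaussian legs on one side, and the output index and the remaining legs on the other. A vector with identity covariance is *$\theta$-flat* if $\|f_{(s)}\|_{\rm op}^2\le\theta$ for $1\le s<N$. A vector with nonsingular covariance is $\theta$-flat if its standardization is. We write $\kappa_j(F)\in(\mathbb R^D)^{\otimes j}$ for the cumulant tensors.

### 3.2 Comparison result

**Theorem 3.** *Fix $N,K\ge2$ and $a>0$. Let $F,F'\in\mathbb R^D$ be $\theta$-flat vectors in the $N$th chaos, with $\operatorname{Cov}F=I$ and $\theta\le D^{-a}$. Put*
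$$
\eta_j=\kappa_j(F')-\kappa_j(F),\qquad \nu^2=\sum_{j=2}^K\frac{|\eta_j|^2}{j!}.
$$
*The following hold with constants depending only on $N,K,a$.*

*(i) $d_H(F,F')\le C(\nu+\sqrt D\,\theta^{(K-1)/4})$.*

*(ii) $d_H(F,F')\ge c\min\{1,\nu\}$ and $d_{TV}(F,F')\ge1-C\nu^{-c}$. This part also holds if $F$ is standard Gaussian, and it does not need $F'$ to be flat.*

*(iii) Along a sequence, suppose that $\sqrt D\,\theta^{(K-1)/4}\to0$, that $\nu\to\nu_\infty<\infty$, and that all unfoldings of $\eta_2,\dots,\eta_K$ tend to zero in operator norm. Then*
$$
\mathrm{pow}_\alpha(F,F')\to\Phi(\Phi^{-1}(\alpha)+\nu_\infty),\qquad d_{TV}(F,F')\to2\Phi(\nu_\infty/2)-1 .
$$

Only differences of cumulants appear. The cumulants themselves may have norms that grow like a power of $D$, in which case an Edgeworth expansion around the Gaussian law gives no useful bound.

The proof has two steps. First, after a negligible smoothing, the conditional expectation given $F$ of any polynomial in $g$ is very close to a polynomial in $F$ of bounded degree. Second, we join both laws to a common one and compare both paths with the *same* polynomial velocity field. Transport by a common field does not change the Hellinger distance. The errors that remain are nearly polynomial, so moments control them.

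## 4 Illustrations

**Example 1** (One matrix). Let $N=2$, $n=1$ and $|X|=1$. The set $\Pi_k$ consists of $(2k-1)!$ cycles, so
$$
\mu_K^2=\sum_{k=1}^K\frac{(q_1q_2)^k}{2k}\Big(\operatorname{tr}(X'X'^\top)^k-\operatorname{tr}(XX^\top)^k\Big)^2 .
$$
Take $q_1=q_2=q\to\infty$ and fix $b>0$. Theorem 2 gives the exact asymptotic power of a Gaussian bilinear sketch for every pair of matrices of stable rank at least $q^{1+b}$.

**Example 2** (One tensor). Let $n=1$ and $q_m=q\to\infty$. Suppose that all unfoldings of both tensors have stable rank at least $q^{N-1+b}$, with $b>0$ fixed. Then the conclusions of Theorem 2 hold with $K=3$ when $N=3$, and with $K=2$ when $N\ge4$. In the latter case, only the norm and the quartic invariants help to distinguish the tensors. This is proved in Appendix B.

**Corollary 1** (Random data). *Fix $N\ge2$, and let $p_m=p\to\infty$ and $q_m=q\ge2$. Draw $\mathbb X,\mathbb X'$ independently and uniformly among data sets with a prescribed nonsingular Gram matrix. Put $\lambda=nq^{N-1}/p$. The laws $P_{\mathbb X},P_{\mathbb X'}$ are conditional on the data.*

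*(i) If $\lambda\le p^{-b}$ for a fixed $b>0$, then $d_{TV}(P_{\mathbb X},P_{\mathbb X'})\to0$ in probability.*

*(ii) If $\lambda>N$ and $n+q^N\le p^N$, the two laws are almost surely mutually singular.*

*(iii) If $q\lambda\to\infty$, the total variation distance between $P_{\mathbb X}$ and the tensor-wise law $\mathcal N(0,\Gamma\otimes I_Q)$ tends to one.*

*(iv) If $N\ge3$ and $\lambda$ is bounded, then $\theta(\mathbb X)$ and $\theta(\mathbb X')$ are bounded in probability, and $\mu_K\to0$ in probability for every fixed $K$.*

The condition $\lambda>N$ says that the released values outnumber the entries of the projection matrices. By (i) and (ii), this count gives the threshold up to a factor $p^b$, for any $b>0$.

By (i) and (iii), in the range $1/q\ll\lambda\le p^{-b}$ the two laws are close to each other although both are far from their Gaussian approximation.

By (ii) and (iv), for $N\ge3$ Theorem 2 fails for every $K$ if its flatness assumption is weakened to $\theta=O(1)$.

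## 5 Conclusion

For flat data and secret Gaussian matrices, finitely many trace invariants determine how well two data sets can be distinguished after mode-wise compression. Formula (1) gives the resolution at which each invariant is visible.

Three cases remain outside these results: sparse discrete projection entries, data with dominant low-rank components, and a flatness parameter that decays more slowly than every power of $D$.

## Appendix A. Proof of Theorem 3

### A.1 Conventions

Write $\|w\|=(E|w|^2)^{1/2}$ and $\varepsilon=\sqrt\theta\le1$. Polynomials may take values in any Euclidean space, and operators leave additional indices untouched. Every polynomial below has degree bounded in terms of $N,K,a$. Constants depend on these degrees but never on a dimension. For a polynomial in $g$, the notation $w=O(x)$ means $\|w\|\le Cx$.

We use the product and diagram formulas for Wick polynomials, and the equivalence of $L^r$ norms on polynomials of bounded degree (Nourdin & Peccati 2012). Let $\delta$ be the adjoint of $\nabla_g$. Both operators are bounded on polynomials of bounded degree. For general smooth vector fields, $\|\delta V\|^2\le\|V\|^2+\|\nabla_gV\|^2$.

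In A.1–A.3, $F=I_N(f)$ has identity covariance and $\|f_{(s)}\|_{\rm op}\le C\varepsilon$ for $1\le s<N$. The covariance condition reads $N!\langle f_\alpha,f_{\alpha'}\rangle=1_{\alpha=\alpha'}$. Hence $\|f_{(N)}\|_{\rm op}\le1$ and $|f|\le\sqrt D$. Fix an integer $M\ge1$ and put
$$
\sigma=\varepsilon^M,\qquad Y=F+\sigma\Lambda Z,\qquad\|\Lambda\|_{\rm op}\le2,
$$
where $Z$ consists of $D$ coordinates of $g$ on which $F$ does not depend.

Let $J=\nabla_gY$ be the Jacobian, and set $\Delta=JJ^\top/N-I$. For an $\mathbb R^D$-valued polynomial $w$, put $Bw=\sum_\alpha F_\alpha\diamond w_\alpha$. Here $\diamond$ is the Wick product, $I_s(h)\diamond I_{s'}(h')=I_{s+s'}(h\otimes h')$.

The Appell polynomials $A_j$ of $Y$ (Avram & Taqqu 1987) are the symmetric tensors defined by the formal identity
$$
\sum_j\frac{\langle\xi^{\otimes j},A_j(y)\rangle}{j!}=\frac{e^{\langle\xi,y\rangle}}{Ee^{\langle\xi,Y\rangle}}.
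$$
Every polynomial $\varphi$ has the expansion
$$
\varphi=\sum_j\frac1{j!}\langle E\nabla^j\varphi(Y),A_j\rangle. \tag{2}
$$
Put $[\varphi]^2=\sum_j|E\nabla^j\varphi(Y)|^2/j!$.

### A.2 Diagram estimates

We use a familiar rule for bounding contractions (compare Mingo & Speicher 2012). Order the tensors, and read each as a linear map from the indices it shares with earlier tensors to its remaining indices. The Euclidean norm of the contraction is at most the product of the operator norms of these maps.

Call a copy of $f$ *split* if it has Gaussian legs on both sides of this reading. A split copy contributes at most $C\varepsilon$. A copy whose Gaussian legs all lie opposite its output index contributes at most one.

**Lemma 1.** *For polynomials $w,z$ and deterministic symmetric tensors $c,c'$ of order $j$:*

*(a) $Bw$ and $J^\top w$ are $O(\|w\|)$, and $N^{-1}\delta(J^\top w)=Bw+O(\varepsilon\|w\|)$.*

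*(b) $Jz=z^\flat+O(\varepsilon\|z\|)$, where $z^\flat=O(\|z\|)$ has degree at most $\deg z-N+1$ and vanishes if this number is negative.*

*(c) $\Delta w=O(\varepsilon\|w\|)$.*

*(d) $\langle c,A_j(Y)\rangle=B^jc+O(\varepsilon|c|)$.*

*(e) $E[B^jc\,B^jc']=j!\langle c,c'\rangle+O(\varepsilon|c||c'|)$.*

*(f) $|\kappa_j(F)|\le C\sqrt D\,\varepsilon^{(j-2)/2}$ for $j\ge2$.*

*Proof.* Since $\sigma\le\varepsilon$, it suffices to prove (a)–(c) for $J_0=\nabla_gF=NI_{N-1}(f)$. Expand each product by the product formula, and put the kernel of $w$ or $z$ first in the order.

(a) In $Bw$ and $J_0^\top\diamond w$, the copy of $f$ maps its output index to all its Gaussian legs. Also $\delta(J_0^\top\diamond w)=NBw$. In every other term of $J_0^\top w$, a Gaussian leg is paired with $w$ while the derivative leg is free, so $f$ is split.

(b) The derivative leg is now paired with $z$. Hence $f$ is split unless all its legs are paired with $z$. Those terms form $z^\flat$.

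(c) By (a) and (b), we need only consider the terms of $J_0(J_0^\top\diamond w)$ in which all Gaussian legs of the outer copy of $f$ are paired. The terms in which they are all paired with the inner copy sum to $Nw$. In any other term, the outer copy shares legs with both $w$ and the inner copy. In the order $w$, outer copy, inner copy, both copies are split.

(d) First let $\Lambda=0$. The product $F^{\otimes j}$ is a sum over partial pairings of the legs of $j$ copies of $f$, with no pair inside a copy and with unpaired legs Wick ordered. Factoring out the components that have no unpaired leg gives the recursion that defines $A_j$. Thus $A_j(F)$ is the sum over diagrams in which every component has an unpaired leg.

The diagram without edges gives $B^jc$. In any other diagram, put $c$ first. Order each component by decreasing distance from a chosen vertex with an unpaired leg. Every copy then has an outgoing Gaussian leg, and at least one copy is split.

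For general $\Lambda$, the Appell generating function of an independent sum factorizes. Each additional term contains a Wick power of $\sigma\Lambda Z$ and is $O(\sigma|c|)$.

(e) The expectation is a sum over complete pairings between $j$ lower copies attached to $c$ and $j$ upper copies attached to $c'$. Pairings that match whole copies contribute $j!\langle c,c'\rangle$. In any other pairing, some lower copy $x$ and some upper copy $y$ share between $1$ and $N-1$ edges. Use the order: $c$, the other lower copies, $y$, $x$, the other upper copies, $c'$. Both $x$ and $y$ are split, and each other copy contributes at most one.

(f) The cumulant is a sum over connected diagrams without unpaired legs. Order the copies so that each one after the first has an earlier neighbour. The first contributes at most $\sqrt D$. If $s$ of the others have a later neighbour, counting edges gives $Nj/2\le N+(N-1)s$, so $s\ge(j-2)/2$. These $s$ copies are split, and the rest contribute at most one. ∎

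The variables $B^jc$ lie in different chaoses for different $j$. Hence (2), (d) and (e) give an approximate Parseval identity:
$$
E\varphi(Y)\psi(Y)=\sum_j\frac1{j!}\langle E\nabla^j\varphi(Y),E\nabla^j\psi(Y)\rangle+O(\varepsilon[\varphi][\psi]). \tag{3}
$$
For small $\varepsilon$ it follows that $\|\varphi(Y)\|\asymp[\varphi]$ and $\|\nabla\varphi(Y)\|\le C\|\varphi(Y)\|$.

### A.3 Conditional expectations are nearly polynomial

In this subsection assume also that $\|\Lambda^{-1}\|_{\rm op}\le2$.

**Lemma 2.** *There is a linear map $R$ on polynomials such that $Rw=Bw+O(\varepsilon\|w\|)$ and*
$$
E\langle w,\nabla\varphi(Y)\rangle=E[Rw\ \varphi(Y)] \tag{4}
$$
*whenever $\varphi$ is a polynomial, or is smooth with compact support.*

*Proof.* Let $\delta_Z$ be the adjoint of $\nabla_Z$, and set
$$
Rw=\frac1N\delta\Big(J^\top\sum_{i=0}^M(-\Delta)^iw\Big)+\frac1\sigma\delta_Z\big(\Lambda^{-1}(-\Delta)^{M+1}w\big).
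$$
We have $\nabla_g\varphi(Y)=J^\top\nabla\varphi(Y)$ and $JJ^\top/N=I+\Delta$. The first term therefore contributes $E\langle w-(-\Delta)^{M+1}w,\nabla\varphi(Y)\rangle$ to the right side of (4). The second contributes the missing part.

By Lemma 1(a,c), the first term is $Bw+O(\varepsilon\|w\|)$. The second is $O(\varepsilon^{M+1}\|w\|/\sigma)=O(\varepsilon\|w\|)$. ∎

**Lemma 3.** *For every polynomial $w$ in $g$ there is a polynomial $\varphi$, of degree bounded in terms of $N$, $M$ and $\deg w$, such that*
$$
\|E[w\mid Y]-\varphi(Y)\|\le C\sigma\|w\| .
$$

*Proof.* Write $w\equiv w'$ when the two conditional expectations given $Y$ agree. By (4), $R$ respects this relation. We claim that
$$
w\equiv\sum_jB^jc_j+O(\varepsilon\|w\|),\qquad |c_j|\le C\|w\|, \tag{5}
$$
with boundedly many deterministic tensors $c_j$. We use induction on the degree, the claim being trivial for constants.

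The chaos expansion gives $w=Ew+\delta z$ with $\deg z<\deg w$ and $\|z\|\le\|w\|$. Since $E[\delta z\,\varphi(Y)]=E\langle Jz,\nabla\varphi(Y)\rangle$, Lemmas 1(b) and 2 give
$$
w\equiv Ew+R(Jz)=Ew+Rz^\flat+O(\varepsilon\|w\|).
$$
Apply the induction hypothesis to $z^\flat$, and then replace $R$ by $B$ using Lemma 2. This proves (5).

The tensors $c_j$ may be symmetrized in the indices on which $B^j$ acts. By Lemma 1(d), we obtain $w\equiv\varphi_1(Y)+w_1$, where $\varphi_1$ is a polynomial and $w_1=O(\varepsilon\|w\|)$ is again a polynomial in $g$ of bounded degree. Repeat with $w_1$, for $M$ steps in all. ∎

**Lemma 4.** $d_{TV}(F,Y)\le CD^{3/2}\sigma$.

*Proof.* Let $\Delta_0=J_0J_0^\top/N-I$ and $\tau=\operatorname{tr}\Delta_0^{2M}$. Applying Lemma 1(c) $M$ times to each basis vector gives $E\tau\le CD\sigma^2$. Since $\tau$ is a nonnegative polynomial, also $\|\nabla_g\tau\|\le CD\sigma^2$.

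Let $\chi\in[0,1]$ be a smooth function of $\tau$ that equals one for $\tau\le4^{-M}/2$ and zero for $\tau\ge4^{-M}$. Then $E(1-\chi)\le CD\sigma^2$, and $\|\Delta_0\|_{\rm op}\le1/2$ on the support of $\chi$.

For fixed $z\in\mathbb R^D$, put $V=\chi J_0^\top(J_0J_0^\top)^{-1}z$. Pointwise,
$$
|V|+|\nabla_gV|\le C|z|\big(1+|\nabla_g\tau|+|\nabla_g^2F|\big),
$$
so $\|\delta V\|\le CD|z|$. For smooth compactly supported $\varphi$ with $|\varphi|\le1$,
$$
\Big|\frac d{ds}E[\chi\varphi(F+sz)]\Big|=\big|E[\varphi(F+sz)\,\delta V]\big|\le CD|z| .
$$
Integrate over $s\in[0,\sigma]$, average over $z=\Lambda Z$, and add $2E(1-\chi)$. ∎

### A.4 Proof of (i)

Put $\beta=\nu+\sqrt D\,\theta^{(K-1)/4}$. We work under the assumptions
$$
\beta\le C,\qquad\|\operatorname{Cov}F'-I\|_{\rm op}\le\tfrac12,\qquad\varepsilon\text{ sufficiently small}. \tag{6}
$$
If one of them fails, $\beta$ is bounded below and (i) is trivial. Under (6), Lemma 1(f) gives $|\eta_j|\le C_j\beta$ for every fixed $j$.

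Choose $M\ge2K+3/a$. Then $\omega:=\sqrt D\sigma$ and $(D^{3/2}\sigma)^{1/2}$ are both at most $\varepsilon^K\le\min\{\varepsilon,\beta\}$.

**Step 1: two paths.** Take $F,F',W,Z$ independent, with $W$ a copy of $F$. For $0\le t\le\pi/2$, set
$$
Y_t=\sin t\,F+\cos t\,W+\sigma Z,\qquad Y'_t=\sin t\,F'+\cos t\,W+\sigma Z .
$$
Their densities $p_t,p_t'$ are smooth and positive, and $p_0=p_0'$. By Lemma 4 it suffices to compare $p_{\pi/2}$ with $p'_{\pi/2}$.

The preceding lemmas apply to $Y_t$. They apply to $Y_t'$ after a linear change of variables that is bounded together with its inverse. All estimates below are uniform in $t$, and we often omit this subscript. Dots denote derivatives in $t$. For functions of $y$, we write $E,\|\cdot\|$ and $E',\|\cdot\|'$ for expectations and $L^2$ norms under $p$ and $p'$.

The cumulants of $Y'_t$ and $Y_t$ differ by $\eta_j(t)=(\sin t)^j\eta_j$. Let $A_j^t$ be the Appell polynomials of $Y_t$, and put $m_j=E'A_j^t$. As formal series,
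$$
\sum_j\frac{\langle\xi^{\otimes j},m_j\rangle}{j!}=\exp\sum_j\frac{\langle\xi^{\otimes j},\eta_j(t)\rangle}{j!}. \tag{7}
$$
Thus $|m_j|\le C\beta$ for $j\ge1$, and (2) gives $E'\varphi=\sum_j\langle E\nabla^j\varphi,m_j\rangle/j!$. Apply this identity also to the derivatives of $\varphi$, and with the two laws exchanged. Together with (3), it yields, for polynomials of bounded degree,
$$
|E'\varphi-E\varphi|\le C\beta\|\varphi\|,\qquad\|\varphi\|'\asymp\|\varphi\|. \tag{8}
$$

**Step 2: a common velocity.** Let $u(y)=E[\dot Y\mid Y=y]$. Let $v$ be its $L^2(p)$ projection onto polynomial vector fields of degree at most $b_1$. This projection depends continuously on $t$. Since $\|\dot Y\|=\sqrt D$, Lemma 3 provides a fixed $b_1$ such that
$$
\|u-v\|\le C\omega,\qquad\|v\|+\|v\|'\le C\sqrt D .
$$
Define the residuals $e,e'$ by
$$
\partial_tp+\operatorname{div}(vp)=ep,\qquad\partial_tp'+\operatorname{div}(vp')=e'p'. \tag{9}
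$$
For smooth compactly supported $\varphi$,
$$
E[e\varphi]=E\langle\dot Y-v(Y),\nabla\varphi(Y)\rangle. \tag{10}
$$
By Lemma 2, $e(Y)=E[R(\dot Y-v(Y))\mid Y]$. In particular, (10) extends to polynomials, and $Ee=0$. The same statements hold for $e'$ and $Y'$.

By Lemma 3, there is a fixed $b_2\ge K$ such that $e$ and $e'$ lie within $C\omega$ of polynomials of degree at most $b_2$, in $L^2(p)$ and $L^2(p')$ respectively. Up to an error $C\omega$, their norms can therefore be computed by testing against such polynomials.

For $e$, (10) gives $|E[e\varphi]|\le\|u-v\|\,\|\nabla\varphi\|\le C\omega\|\varphi\|$. Hence
$$
\|e\|\le C\omega. \tag{11}
$$

**Step 3: Appell polynomials are nearly transported.** Given a polynomial $\varphi$ at time $t$, extend it in time by keeping its Appell coefficients constant, so that $\varphi_t=\sum_j\langle c_j,A_j^t\rangle/j!$. Define the polynomial
$$\mathcal M\varphi=\partial_t\varphi_t+v\cdot\nabla\varphi_t.$$
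We claim that
$$
\|\mathcal M\varphi\|\le C\varepsilon\|\varphi\|,\qquad|E\mathcal M\varphi|\le C\omega\|\varphi\|. \tag{12}
$$
The mean $E\varphi_t(Y_t)=c_0$ is constant. Therefore $E\mathcal M\varphi=E\langle v-u,\nabla\varphi\rangle$, which proves the second bound.

For the first, note that $(Y,\dot Y)$ is an orthogonal transformation of $(F,W)$ plus $(\sigma Z,0)$. So (3) applies to this vector in $\mathbb R^{2D}$.

The $t$-derivative of $e^{\langle\xi,Y_t\rangle}/Ee^{\langle\xi,Y_t\rangle}$ equals the derivative at $s=0$ of the Appell generating function of $(Y,\dot Y)$ at $(\xi,s\xi)$. Consequently, $G=\frac d{dt}\varphi_t(Y_t)$ is a polynomial in $(Y,\dot Y)$ whose Appell coefficients have norm at most $C[\varphi]$ and have exactly one index in the second block.

The coefficients of a polynomial $\psi(Y)$ have no index in that block. The main term of (3) vanishes, so $|E[G\psi(Y)]|\le C\varepsilon\|\varphi\|\|\psi\|$. Also,
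$$
E[\psi\,\mathcal M\varphi]=E[G\psi(Y)]+E[\psi\langle v-u,\nabla\varphi\rangle].
$$
The last term is at most $C\omega\|\varphi\|\|\psi\|$ in absolute value, by Hölder's inequality and equivalence of norms. Taking $\psi=\mathcal M\varphi$ proves (12).

**Step 4: the second residual.** Differentiate $E'\varphi_t=\sum_j\langle c_j,m_j\rangle/j!$ in $t$. Use the primed form of (10) on the left and (7) on the right. This gives
$$
E'\mathcal M\varphi+E'[e'\varphi]=\sum_j\frac1{j!}\langle\dot\eta_j,E'\nabla^j\varphi\rangle .
$$
By (8) and (12),
$$
E'[e'\varphi]=\sum_j\frac1{j!}\langle\dot\eta_j,E'\nabla^j\varphi\rangle+O\big((\omega+\beta\varepsilon)\|\varphi\|'\big). \tag{13}
$$
By (3) for $Y'$, the right side is at most $C\beta\|\varphi\|'$ in absolute value. Step 2 now gives $\|e'\|'\le C\beta$.

**Step 5: Hellinger stability.** From (9),
$$
\partial_t\sqrt{pp'}+\operatorname{div}\big(v\sqrt{pp'}\big)=\tfrac12(e+e')\sqrt{pp'} .
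$$
Both $v\sqrt{pp'}$ and the right side are integrable in $(t,y)$. Integration against expanding cutoffs therefore removes the divergence term.

Put $h(t)=d_H(p_t,p_t')$. Since $Ee=E'e'=0$, for almost every $t$,
$$
\frac d{dt}h^2=\int e\sqrt p\,(\sqrt p-\sqrt{p'})+\int e'\sqrt{p'}\,(\sqrt{p'}-\sqrt p)\le h\,(\|e\|+\|e'\|')\le C\beta h .
$$
As $h(0)=0$, we obtain $h(\pi/2)\le C\beta$. ∎

### A.5 Proof of (ii)

Let $A_j$ be the Appell polynomials of $F$. Put $m_j=EA_j(F')$ and $m_*=\max_{1\le j\le K}|m_j|$. Taking the logarithm in the analogue of (7) gives $\nu\le C(m_*+m_*^K)$. We may assume $m_*>0$.

For a maximizing $j$, let $\psi=\langle m_j/m_*,A_j\rangle$. Then $E\psi(F)=0$ and $E\psi(F')=m_*$. Moreover $\|\psi(F)\|\le C$, by (3), or by Hermite orthogonality if $F$ is Gaussian. Put $s=\|\psi(F')\|\ge m_*$. The Cauchy–Schwarz inequality gives
$$
m_*\le C(1+s)\,d_H(F,F').
$$

A nonzero Gaussian polynomial $w$ of degree at most $b$ satisfies $P(|w|\le x\|w\|)\le Cb\,x^{1/b}$ (Carbery & Wright 2001). Hence $P(|\psi(F')|\le\sqrt s)\le Cs^{-1/(2NK)}$. Chebyshev's inequality gives $P(|\psi(F)|>\sqrt s)\le C/s$. Thus $d_{TV}\ge1-Cs^{-c}$, which proves the second assertion.

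If $s$ exceeds a large constant, then $d_H\ge d_{TV}\ge1/2$. Otherwise $d_H\ge cm_*$. This proves the first assertion. ∎

### A.6 Proof of (iii)

Now $\varepsilon\to0$, $\operatorname{Cov}F'\to I$ in operator norm, and (6) eventually holds. Also $|\eta_j|\to0$ for each fixed $j>K$. Keep the notation of A.4, and define
$$
\ell_t=\sum_{j=2}^K\frac1{j!}\big\langle\eta_j(t),A_j^t-\tfrac12\eta_j(t)\big\rangle,\qquad
s_t=\sum_{j=2}^K\frac1{j!}\big\langle\dot\eta_j(t),A_j^t-\eta_j(t)\big\rangle .
$$
We show that $\ell_t$ approximates the log-likelihood ratio, and then that it is asymptotically normal.

**Step 1: identifying the residual.** For $1\le i\le K$,
$$
E'\nabla^is=\sum_{j=i}^K\frac{\langle\dot\eta_j,m_{j-i}\rangle}{(j-i)!}=\dot\eta_i+o(1).
$$
Here $\eta_1=0$, the brackets denote partial contractions, and the error is small because the unfoldings of $\eta_j$ are small. By (7), $m_j-\eta_j(t)$ is a sum of tensor products of lower-order tensors of bounded norm. For the same reason, then, $E's=o(1)$.

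Apply (3) under $p'$ and compare with (13). We get $E'[(e'-s)\varphi]=o(\|\varphi\|')$ uniformly over polynomials of degree at most $b_2$. Hence $\|e'-s\|'\to0$.

Let $\mathcal D=\partial_t+v\cdot\nabla$. By (12) and (8), $\mathcal D\ell-s$ has norm $O(\varepsilon)$ under both laws. Therefore
$$
\|e'-\mathcal D\ell\|'\to0,\qquad\|\ell\|+\|\mathcal D\ell\|\le C. \tag{14}
$$

**Step 2: the likelihood ratio.** Put $r=\log(p'/p)-\ell$. Then $r=0$ at $t=0$, and (9) gives $\mathcal Dr=e'-\mathcal D\ell-e$.

Choose smooth functions $\Psi,\zeta$ with values in $[0,1]$. Let $\Psi$ vanish only at $0$ and equal one outside $[-1,1]$. Let $\zeta$ equal one on $[-1,1]$ and vanish outside $[-2,2]$. For fixed $x\ge1$, put $\Theta=\Psi(r)\zeta(\ell/x)$. As in A.4, Step 5,
$$
\frac d{dt}E\Theta=E[\mathcal D\Theta+e\Theta].
$$
Wherever $\Psi'(r)\zeta(\ell/x)\ne0$, we have $p\le\exp(2x+1)\,p'$. So (11) and (14) give
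$$
\Big|\frac d{dt}E\Theta\Big|\le C\exp(2x+1)\|e'-\mathcal D\ell\|'+C\|e\|+\frac Cx\|\mathcal D\ell\|\le o(1)+\frac Cx .
$$
Also $P(|\ell|>x)\le C/x^2$ under $p$. Integrate in $t$, pass to the limit along the sequence, and then let $x\to\infty$. It follows that $r\to0$ in probability under $p_{\pi/2}$.

**Step 3: normality.** By Lemma 1(d), at $t=\pi/2$,
$$
\ell(Y)=\sum_{j=2}^K\frac{B^j\eta_j}{j!}-\frac{\nu^2}2+O(\varepsilon).
$$
By Lemma 1(e), the variance of the sum tends to $\nu_\infty^2$.

The kernel of $B^j\eta_j$ is the symmetrization of $\eta_j$ contracted with $j$ copies of $f$. Divide its legs into two nonempty sides, and test against a unit tensor on each side. Use the order: the left test tensor, the copies wholly on the left, $\eta_j$, the other copies, the right test tensor. If some copy has legs on both sides, the result is at most $C\varepsilon|\eta_j|$. Otherwise it is at most the norm of an unfolding of $\eta_j$.

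Thus all unfoldings of the kernel tend to zero in operator norm. Its Euclidean norm is bounded, so its nontrivial self-contractions tend to zero. Multiple integrals of distinct fixed orders with this property and convergent variances converge jointly to independent normal variables (Nualart & Peccati 2005, Peccati & Tudor 2005).

Arguing along subsequences, we conclude that $\log(p'/p)$ converges under $p$ to $\mathcal N(-\nu_\infty^2/2,\nu_\infty^2)$. By Le Cam's lemmas (van der Vaart 1998, Chapter 6), it converges under $p'$ to $\mathcal N(\nu_\infty^2/2,\nu_\infty^2)$. The Neyman–Pearson lemma gives both limits for the smoothed laws, and Lemma 4 removes the smoothing. ∎

## Appendix B. Proofs for Mode-wise Projections

### B.1 Proofs of Theorems 1 and 2

Apply $\Gamma^{-1/2}$ to the sample index of both outputs, and call the results $F,F'$. This changes neither distances nor powers. The entries are multilinear in $H_1,\dots,H_N$, so both vectors lie in the $N$th chaos, and $\operatorname{Cov}F=I$.

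Before symmetrization, the kernel of $F$ is $\mathbb U\otimes I_{q_1}\otimes\dots\otimes I_{q_N}$. Put the Gaussian legs of the modes in $S$ on one side. The factor $I_{q_m}$ then acts as an identity matrix if $m\in S$, and as a vector of norm $\sqrt{q_m}$ otherwise. The squared norm of this unfolding is $\|\mathbb U_{(S)}\|_{\rm op}^2\prod_{m\notin S}q_m$. Symmetrization averages such unfoldings, so $F$ is $\theta(\mathbb X)$-flat. Likewise $F'$ is $\theta(\mathbb X')$-flat.

By Wick's formula, odd cumulants vanish, and
$$
\eta_{2k}=\sum_{\pi\in\Pi_k}t_\pi\otimes\mathbf 1_{\pi_1}\otimes\dots\otimes\mathbf 1_{\pi_N}.
$$
Here $t_\pi$ is the difference of invariants in (1). The tensor $\mathbf 1_{\pi_m}\in(\mathbb R^{q_m})^{\otimes2k}$ is the indicator that the indices paired by $\pi_m$ agree.

Each $\mathbf 1_{\pi_m}$ has squared norm $q_m^k$, and distinct matchings give inner products at most $q_m^{k-1}$. Exactly $(q_m)_k=q_m(q_m-1)\cdots(q_m-k+1)$ multi-indices are compatible with $\pi_m$ and with no other matching. With $q_*=\min_mq_m$, it follows that
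$$
\prod_m(q_m)_k\sum_\pi|t_\pi|^2\ \le\ |\eta_{2k}|^2\ \le\ \Big(1+\frac C{q_*}\Big)Q^k\sum_\pi|t_\pi|^2. \tag{15}
$$

Apply Theorem 3 with $2K+1$ in place of $K$. By (15), $\nu\le C\mu_K$, and $\nu\ge c\mu_K$ when $q_*\ge K$. This proves Theorem 1.

For Theorem 2, take $\theta=D^{-a}$. Then $D\theta^K\to0$, and (15) gives $\nu=(1+o(1))\mu_K$. It suffices to consider subsequences on which $\mu_K$ has a limit in $[0,\infty]$. If the limit is infinite, use Theorem 3(ii).

Suppose it is finite. Since each $\pi$ is connected, every division of $[2k]$ into two nonempty parts separates some matched pair. Each unfolding of $\mathbf 1_{\pi_1}\otimes\dots\otimes\mathbf 1_{\pi_N}$ along such a division therefore has norm at most $Q^{k/2}q_*^{-1/2}$. The unfoldings of $\eta_{2k}$ have norm at most $C\mu_Kq_*^{-1/2}\to0$, and Theorem 3(iii) applies. ∎

### B.2 A bound on the invariants, and Example 2

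Let $\rho=\max_{\emptyset\ne S\subsetneq[N]}\|\mathbb U_{(S)}\|_{\rm op}^2$ and $k\ge2$. Write $T_{\pi\setminus i}(\mathbb U)$ for the contraction with the $i$th tensor removed and its incident legs left free. Then
$$
|T_\pi(\mathbb U)|\le|T_{\pi\setminus i}(\mathbb U)|\le\sqrt n\,\rho^{k-1}. \tag{16}
$$

To see this, note that the union of two perfect matchings is a union of cycles. Any two edges at a vertex of $\pi$ thus lie on a common cycle, so the multigraph has no cut vertex. The vertices of such a graph can be ordered, with $i$ last, so that every vertex other than the first and the last has both an earlier and a later neighbour (Lempel et al. 1967).

In the rule of A.2, the first tensor contributes $\sqrt n$. Each of the $2k-2$ middle tensors contributes at most $\sqrt\rho$. The last contributes one, by orthonormality. This proves (16).

In Example 2, $\rho\le q^{1-N-b}$, so both flatness parameters are at most $D^{-b/N}$ and Theorem 2 applies with a large $K$. Along subsequences with $\mu_1\to\infty$, the choice of $K$ is immaterial. If $\mu_1$ is bounded, the ratio of the norms of the two tensors tends to one. By (16), the $k$th term of (1) is then at most $Cq^{N-(k-1)(N-2+2b)}$. This tends to zero for $k\ge4$ when $N=3$, and for $k\ge3$ when $N\ge4$. ∎

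### B.3 Proof of Corollary 1

We may assume $\Gamma=I$. The data sets are then independent uniform orthonormal $n$-frames in dimension $P=p^N$.

Write a standard Gaussian $P\times n$ matrix in polar form as $\Xi=\mathbb UV$. The two factors are independent, and $EV=\gamma I$. We have $E\operatorname{tr}V^2=nP$ and $E\operatorname{tr}V^4=nP(n+P+1)$, so Hölder's inequality gives $\gamma\ge\sqrt{P/3}$.

Apply Jensen's inequality to $E[\Xi\mid\mathbb U]=\gamma\mathbb U$, and use the usual moment bound for the norm of a Gaussian matrix. For every fixed $s\ge1$,
$$
E\rho^s\le C_s\max_S\Big(\frac{p^{|S|}+np^{N-|S|}}{P}\Big)^s\le C_s'\Big(\frac np\Big)^s .
$$
In particular, $E\theta(\mathbb X)\le C\lambda$.

Haar measure on $SO(P)$ satisfies a Poincaré inequality with constant $C/P$ (Meckes 2019). Apply it to each entry of $T_\pi(\mathbb U)$, for $n<P$. By (16), the Euclidean norm of the full gradient is at most
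$$\sum_i\sqrt n\,|T_{\pi\setminus i}(\mathbb U)|\le2kn\rho^{k-1}.$$
The term $k=1$ of (1) vanishes. Since $Qn^2/p^2\le\lambda^2$,
$$
E\mu_K^2\le C\sum_{k=2}^K\frac{Q^kn^2}{p^N}\Big(\frac np\Big)^{2k-2}\le Cp^{2-N}\sum_{k=2}^K\lambda^{2k}. \tag{17}
$$
This proves (iv).

For (i), we have $D\le p^2$. With probability tending to one, both flatness parameters are at most $p^{-b/2}\le D^{-b/4}$. Apply Theorem 1 with $K>4/b$, and use (17).

For (ii), $P_{\mathbb X}$ is carried by a polynomial image of $\mathbb R^{Npq}$ in $\mathbb R^D$. This image is Lebesgue null because $D>Npq$. When $Q+n\le P$, a $Q\times n$ block of a Haar orthogonal matrix has a density (Meckes 2019). Hence, given projection matrices of full row rank, the compression of the random frame $\mathbb X'$ has a density. By Fubini's theorem, $P_{\mathbb X'}$ almost surely gives the null set probability zero.

For (iii), unfold the $j$th tensor along its first mode into a matrix $U_j$. One invariant in $\Pi_2$ has entries $\operatorname{tr}(U_i^\top U_jU_k^\top U_l)$. Its $n^2$ entries of the form $(i,j,j,i)$ sum to
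$$\operatorname{tr}\Big(\sum_jU_jU_j^\top\Big)^2\ge\frac{n^2}p.$$
So its norm is at least $n/p$. The counting behind (15) gives $|\kappa_4|\ge cQn/p=cq\lambda\to\infty$. Apply Theorem 3(ii) with a standard Gaussian reference vector. ∎
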